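\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Depth Limits of Low-Bit Networks:\\ The Exact Quantization--Depth Trade-Off}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A randomly initialized network whose activations take only $N$ values loses the geometry of its inputs after finitely many layers. Blumenfeld, Gilboa and Soudry (2019) asked how this depth grows with $N$, and obtained the law $N^{1.82}$ by numerical extrapolation. We determine it exactly. Over all $N$-level activations and all weight and bias variances, the largest depth scale is $\xi_N=-1/\log(1-D_N)$, where $D_N$ is the least mean-squared error of an $N$-level quantizer of a standard Gaussian. Hence $\xi_N\sim 2N^2/(\sqrt3\pi)$. The only optimizer is the Lloyd--Max quantizer without bias, and varying the design between layers does not help. On uniform grids the optimum is asymptotic to $3N^2/(4\log N)$, and for the quantized ReLU it is only about $2.47N^{2/3}$. We also prove a finite-width version that is uniform in $N$. Under mild regularity conditions, normalized networks of width $n\gg N^2$ can retain the input geometry up to depth $\frac12\xi_N\log(nD_N)+O(\xi_N)$, and no further.
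\end{abstract}

\section{Introduction}
Very deep feedforward networks are difficult to train unless their initialization preserves the correlations between inputs. Mean-field theory measures this ability by a depth scale, which predicts the trainable depth up to a constant factor in experiments \citep{poole,schoenholz}. For activations such as $\tanh$, the variances of the weights and biases can be tuned so that the depth scale diverges.

Quantization removes this possibility. \citet{bgs} showed that a staircase activation has a finite depth scale at every initialization. They called the dependence of its maximum on the number of levels $N$ the \emph{quantization--depth trade-off}, and solved the case of the sign activation. For general $N$ they restricted attention to evenly spaced staircases without bias, and fitted the law $\frac12(N+1)^{1.82}$. Their numerics also suggested that biases do not help, and that uneven spacing does not help either. Three questions were thus left without proof: the growth rate, the optimal initialization, and the optimal activation. The fitted exponent is still the reference in recent work \citep{tarawneh}.

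We answer all three with an idea from post-training quantization. \citet{source} show that the reconstruction loss of a wide Gaussian layer reduces, uniformly over the quantization scale, to the error of quantizing a single Gaussian variable. They then analyze this scalar objective by separating rounding from clipping. We find that the same objective governs depth. The new step is to condition on the component that two correlated pre-activations have in common. What remains is a scalar Gaussian quantization problem, in which the correlation only changes the scale and offset of the quantizer. A bound that is uniform over scales and offsets therefore controls every initialization at once.

\paragraph{Paper Roadmap.}
Earlier work is discussed in Section~\ref{sec:related} and the model is defined in Section~\ref{sec:prelim}. Section~\ref{sec:theory} states the results, first at infinite and then at finite width. Section~\ref{sec:num} compares them with published numerics. All proofs are in the appendix.

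\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{Exact trade-off.} In one fixed metric, every $N$-level layer contracts correlations by the factor $1-D_N$. This gives the optimal depth scale for every $N$, together with its optimizer (Theorem~\ref{thm:main}).
\item \textbf{Sharp laws for standard formats.} We solve the problem for uniform grids (Proposition~\ref{prop:unif}) and, asymptotically, for the quantized ReLU (Proposition~\ref{prop:relu}). This confirms the suggestion of \citet{bgs} on biases. It refutes their suggestion on uneven spacing, as well as the asymptotic exponent $1.82$.
\item \textbf{Finite width.} The bound persists when quantizers are calibrated on the realized weights and data (Theorem~\ref{thm:calib}). We also locate the largest depth at which any statistical test can detect the input geometry, jointly in width and precision (Theorem~\ref{thm:tv}).
\end{enumerate}

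\section{Related Work}\label{sec:related}
\paragraph{Signal propagation.}
The correlation recursion goes back to \citet{poole} and \citet{schoenholz}, and its Hermite description to \citet{daniely}. \citet{agarwal} and \citet{joudakihofmann} prove convergence of this recursion at rates expressed through the Hermite coefficients of a given activation. Our question is extremal: we ask for the slowest rate that $N$ levels allow. The closest work is \citet{bgs}, described above. Two recent studies relate depth and precision in other settings. \citet{tarawneh} measures the precision required by trained networks, and \citet{soltanalian} studies the expressivity of quantized residual computation.

\paragraph{Gaussian scalar quantization.}
Optimal quantizers and their high-resolution error are classical \citep{panter,max,graf}. So is the relation between a quantizer's error and its correlation with the input; see, for example, its use in compressed sensing by \citet{slawski}. That relation is the case $c=0$ of our Lemma~\ref{lem:key}. The error of centered uniform quantizers was found asymptotically by \citet{hui}, and its dependence on the scale is studied by \citet{na} and \citet{source}. Biases force us to consider grids with an arbitrary offset. For these we extend the rounding--clipping decomposition and the Fourier estimate used by \citet{source}.

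\paragraph{Finite-width networks.}
\citet{avelin} observe numerically that random networks mix abruptly in depth. \citet{joudaki} compare finite-width and mean-field Gram matrices under a mixing assumption, and \citet{li} derive diffusion limits for nearly linear activations. We need estimates that are uniform over discontinuous activations while the contraction factor tends to one. To obtain them we adapt the method of coupling by change of measure \citep{arnaudon}, in the discrete form of \citet{altschuler}.

\section{Notation and Preliminaries}\label{sec:prelim}
\paragraph{Notation.}
The variables $Z,U,V$ are independent standard Gaussians, with density $\varphi$ and distribution function $\Phi$. Logarithms are natural, and $N\ge2$. Functions that agree almost everywhere are identified. The value of the constant $C$ may differ between occurrences.

\paragraph{Signal propagation.}
An \emph{$N$-level layer} is a pair $(\sigma,\beta)$, where $\sigma:\R\to\R$ is a nonconstant Borel function with at most $N$ values and $\beta\in[0,1)$. We do not require $\sigma$ to be monotone or odd. For standard Gaussians $X,Y$ with correlation $c$, put
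\begin{equation}\label{eq:M}
K(c):=\E[\sigma(X)\sigma(Y)],\qquad M(c):=\beta+(1-\beta)\frac{K(c)}{K(1)}.
\end{equation}
This is the usual mean-field correlation map. Indeed, consider an infinitely wide layer with activation $\tilde\sigma$, incoming variance $q$, and outgoing weight and bias variances $v_w/\text{width}$ and $v_b$. Its correlation map is \eqref{eq:M} with $\sigma(z)=\tilde\sigma(\sqrt q z)$ and $\beta=v_b/(v_wK(1)+v_b)$. Conversely, any $(\sigma,\beta)$ is realized at the stationary variance $q=1$ by $v_b=\beta$ and $v_w=(1-\beta)/K(1)$.

We will see that $M$ has a unique fixed point $c^*\in(-1,1)$. The \emph{depth scale} of the layer is
\[
\xi(\sigma,\beta):=-1/\log M'(c^*),
\]
with $\xi=0$ if $M'(c^*)=0$. The problem of \citet{bgs} is to maximize this quantity.

\paragraph{The scalar objective.}
For a finite set $S\subset\R$ let $D(S):=\E\dist(Z,S)^2$, and define
\[
D_N:=\min_{|S|\le N}D(S),\qquad \chi_N:=1-D_N,\qquad \xi_N:=-1/\log\chi_N.
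\]
Rounding to the nearest point of the optimal set is the \emph{Lloyd--Max quantizer} $Q_N$. We write $D_N^{\rm u}$ for the infimum of $D(S)$ over all $N$-term arithmetic progressions. For a centered progression with $2^B-1$ terms, $D(S)$ is the limiting objective of \citet{source}.

\section{Theoretical Results}\label{sec:theory}
\subsection{The exact trade-off}
We begin with the reduction to scalar quantization. Consider
\[
e(c):=\frac{(1-c)M'(c)}{1-M(c)},\qquad c\in[0,1).
\]
This is the derivative of $\log(1-M(c))$ with respect to $\log(1-c)$. It does not depend on $\beta$, and at a fixed point it equals the slope of $M$.

\begin{lemma}\label{lem:key}
Let $c\in[0,1)$ and $\sigma_U(v):=\sigma(\sqrt c\,U+\sqrt{1-c}\,v)$. Then
\[
1-e(c)=\frac{\E_U\big[\Var_V(\sigma_U(V))\,\mathcal D_U\big]}{\E_U\big[\Var_V(\sigma_U(V))\big]},
\qquad
\mathcal D_U:=\min_{\alpha,\alpha'\in\R}\E_V\big(V-\alpha\sigma_U(V)-\alpha'\big)^2 .
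\]
\end{lemma}

Thus $1-e(c)$ is a weighted average of $N$-level Gaussian quantization errors. To state the consequence, equip $(-1,1)$ with the metric $|y(c)-y(c')|$, where
\[
y(c):=\operatorname{sign}(c)\log\frac1{1-|c|}.
\]
For two pairs of unit vectors with nonnegative correlations, this is the absolute logarithm of the ratio of their squared distances.

\begin{theorem}\label{thm:main}
\begin{enumerate}[label=(\roman*)]
\item Let $M_1,\dots,M_L$ be the maps of arbitrary layers with $N_1,\dots,N_L$ levels, and let $M_{1:L}:=M_L\circ\dots\circ M_1$. For all $c,c'\in(-1,1)$,
\[
\big|y(M_{1:L}(c))-y(M_{1:L}(c'))\big|\le |y(c)-y(c')|\prod_{\ell=1}^L(1-D_{N_\ell}).
\]
For the layers $(Q_{N_\ell},0)$, the product cannot be replaced by a smaller constant.
\item Every $N$-level layer has a unique fixed point $c^*\in(-1,1)$. It satisfies $c^*\ge0$, and
\[
\xi(\sigma,\beta)\le\xi_N=\Big(\frac{2}{\sqrt3\,\pi}+o(1)\Big)N^2 .
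\]
We have $\xi(\sigma,\beta)=\xi_N$ if and only if $\beta=0$ and $\sigma$ is a nonzero multiple of $Q_N$.
\end{enumerate}
\end{theorem}

The proofs are in Appendix~\ref{app:main}. In terms of storage, a depth scale $L$ requires $\frac12\log_2L+O(1)$ bits per activation, and this many suffice.

\begin{remark}\label{rem:curv}
The curvature studied by \citet{source} also has a meaning here. Let $\sigma$ round to an optimally scaled symmetric set $S$, let $\beta=0$, and let $\kappa$ be the second derivative of $s\mapsto D(sS)$ at $s=1$. Then the variance recursion has slope $1-\kappa/(2K(1))$ at its fixed point. In Appendix~\ref{app:curv} we derive this identity and use it to show that the optimizer in Theorem~\ref{thm:main} has a stable variance.
\end{remark}

\subsection{Uniform grids and the quantized ReLU}
Integer arithmetic requires the values of $\sigma$ to lie on an evenly spaced grid. The next result covers all such activations, whatever their thresholds and zero-point. In particular it covers the family optimized numerically by \citet{bgs}.

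\begin{prop}\label{prop:unif}
For every $N\ge2$, the infimum $D_N^{\rm u}$ is attained, and every optimal progression is centered at $0$. If the values of $\sigma$ lie in an $N$-term arithmetic progression, then
\[
\xi(\sigma,\beta)\le\xi_N^{\rm u}:=-\frac1{\log(1-D_N^{\rm u})}=\Big(\frac34+o(1)\Big)\frac{N^2}{\log N}.
\]
We have $\xi(\sigma,\beta)=\xi_N^{\rm u}$ if and only if $\beta=0$ and $\sigma$ is a nonzero multiple of rounding to an optimal progression.
\end{prop}

A positive bias variance is therefore strictly suboptimal for every $N$. Uneven spacing, on the other hand, gains the unbounded factor $\xi_N/\xi_N^{\rm u}\asymp\log N$. The proof is in Appendix~\ref{app:unif}.

The picture changes if the staircase must start at the origin. The \emph{quantized ReLU} with scale $s>0$ is $z\mapsto\psi(z/s)$, where
\[
\psi(u):=\min\big\{N-1,\max\{0,\lfloor u+\tfrac12\rfloor\}\big\}.
\]

\begin{prop}\label{prop:relu}
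Let $\mu(\lambda):=(\varphi(0)+\varphi(\lambda))/\int_0^1\varphi(\lambda x)\,dx$ and $\mu_*:=\min_{\lambda\ge0}\mu(\lambda)$. As $N\to\infty$,
\[
\sup_{s>0,\ \beta\in[0,1)}\xi\big(\psi(\cdot/s),\beta\big)=\Big(\frac{16\pi}{\mu_*^2}+o(1)\Big)^{1/3}N^{2/3}.
\]
\end{prop}

Numerically, $\mu_*\approx1.83$ is attained near $\lambda=1.5$, and the prefactor is about $2.47$. Here $\lambda$ is the clipping point in standard deviations. The exponent $2/3$ comes from a balance between two errors. Distant inputs are distorted by the kinks of the activation, and nearby inputs are distorted by rounding. Doubling the depth scale of a ReLU network therefore costs $3/2$ bits instead of $1/2$. The proof is in Appendix~\ref{app:relu}.

\subsection{Finite width}
We now consider networks of width $n\ge2$ with RMS normalization. Let $x_1,\dots,x_m$ be unit vectors, $m\ge2$, and set $u_i^{(0)}:=x_i$ and $\beta_0:=0$. Given $N$-level layers $(\sigma_\ell,\beta_\ell)_{\ell\ge1}$, define
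\[
z_i^{(\ell)}:=\sqrt{1-\beta_{\ell-1}}\,W^{(\ell)}u_i^{(\ell-1)}+\sqrt{\beta_{\ell-1}}\,b^{(\ell)}\in\R^n,\qquad
h_i^{(\ell)}:=\sigma_\ell(z_i^{(\ell)}),\qquad
u_i^{(\ell)}:=\frac{h_i^{(\ell)}}{\|h_i^{(\ell)}\|}.
\]
All entries of $W^{(\ell)}$ and $b^{(\ell)}$ are independent standard Gaussians. If $h_i^{(\ell)}=0$, we let $u_i^{(\ell)}$ be a fixed unit vector. Put
\[
\Sigma^{(\ell)}_{ij}:=\beta_\ell+(1-\beta_\ell)\langle u_i^{(\ell)},u_j^{(\ell)}\rangle .
\]
Given the first $\ell$ layers, the $n\times m$ matrix $\mathbf Z^{(\ell+1)}$ with columns $z_i^{(\ell+1)}$ has i.i.d.\ $\cN(0,\Sigma^{(\ell)})$ rows. We use two assumptions, with constants $\bar c\in(0,1)$ and $A<\infty$:
\begin{itemize}
\item[(H1)] $|\langle x_i,x_j\rangle|\le\bar c$ for $i\ne j$, and $M_\ell(\bar c)\le\bar c$ for all $\ell$;
\item[(H2)] $\E\sigma_\ell(Z)^8\le A\,(\E\sigma_\ell(Z)^2)^4$ for all $\ell$.
\end{itemize}
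The first prevents distinct inputs from collapsing, and the second excludes activations carried by very rare events. Any fixed layer satisfies its part of these conditions for some $\bar c$ and $A$. The layers $(Q_N,0)$ do so for every $\bar c$ and every $N$, with $A=640$.

In practice, quantizers are calibrated on the activations they will round. As in \citet{source}, an estimate that is uniform over quantizers lets us allow such choices.

\begin{theorem}\label{thm:calib}
Let each $(\sigma_\ell,\beta_\ell)$ be an arbitrary measurable function of the inputs and of $(W^{(k)},b^{(k)})_{k\le\ell}$. Assume that (H1) always holds and that $\sigma_\ell$ is always nondecreasing, with $|\sigma_\ell|\le1$ and $\E_Z\sigma_\ell(Z)^2\ge v>0$. For $\delta\in(0,1)$ and $L\ge1$, put $\varepsilon:=v^{-1}\sqrt{\log(nmL/\delta)/n}$. There is $C=C(\bar c)$ such that, if $C\varepsilon\le D_N$, then with probability at least $1-\delta$,
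\[
\max_{1\le\ell\le L}\ \max_{i\ne j}\ \big|\Sigma_{ij}^{(\ell)}-M_{1:\ell}(\langle x_i,x_j\rangle)\big|\le\frac{C\varepsilon}{D_N}.
\]
\end{theorem}

Theorem~\ref{thm:main} applies to every realization of the maps $M_\ell$. Calibration therefore cannot evade it by more than this error, which depends only logarithmically on the depth and on the number of inputs. The proof is in Appendix~\ref{app:calib}.

Small differences between correlations could still be statistically detectable. Our last result determines when they stop being so. From here on the layers are deterministic. For two input tuples $x$ and $x'$, let $\Delta_L$ be the total variation distance between the corresponding laws of $(h_1^{(L)},\dots,h_m^{(L)})$.

\begin{theorem}\label{thm:tv}
Assume (H1) for both tuples, (H2), and $nD_N\ge1$. Put
\[
L^*:=\tfrac12\,\xi_N\log(nD_N).
\]
There is $C=C(m,\bar c,A)$, independent of $n$ and $N$, such that the following hold for all $t\ge1$.
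\begin{enumerate}[label=(\roman*)]
\item For any $N$-level layers and any $L\ge L^*+t\xi_N$,
\[
\Delta_L\le C\big(t^{-1/2}+(nD_N)^{-1/4}\big).
\]
\item Let all layers equal $(Q_N,0)$, and suppose $\gamma:=\max_{i,j}|\langle x_i,x_j\rangle-\langle x'_i,x'_j\rangle|>0$. For $1\le L\le L^*-t\xi_N$,
\[
\Delta_L\ge1-C\big(\gamma^{-2}e^{-2t}+(nD_N)^{-1/2}\big).
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:tv}. When $N\to\infty$ and $n/N^2\to\infty$, however slowly, the maximal depth is thus
\[
L^*\sim\frac{N^2}{\sqrt3\,\pi}\log\frac{n}{N^2}.
\]

\begin{remark}
Part (i) limits learning from the representation. Let $x'$ be obtained from $x$ by exchanging two test points with opposite labels. Consider any learner that sees the depth-$L$ features of all points and the labels of the other $m-2$. If the two orders are equally likely, it identifies the positive test point with probability at most $(1+\Delta_L)/2$.
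\end{remark}

\section{Comparison with Published Numerics}\label{sec:num}
We ran no new experiments. Table~\ref{tab} evaluates our formulas with the distortions tabulated by \citet{max}. The fit of \citet{bgs} is close to $\xi_N^{\rm u}$ at these precisions. This is consistent with Proposition~\ref{prop:unif}: the function $N^2/\log N$ has log--log slope $2-1/\log N$, so over a moderate range it resembles a power slightly below $2$.

\begin{table}[h]
\centering
\caption{Optimal depth scales. The fit is $-1/\log(1-e^{0.71}(N+1)^{-1.82})$.}\label{tab}
\begin{tabular}{lccc}
\toprule
 & $N=8$ & $N=16$ & $N\to\infty$\\
\midrule
All activations, $\xi_N$ & 28.4 & 104.8 & $0.368\,N^2$\\
Uniform grids, $\xi_N^{\rm u}$ & 26.2 & 86.2 & $0.75\,N^2/\log N$\\
Fit of \citet{bgs} & 26.3 & 84.8 & $0.49\,N^{1.82}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Limitations and Future Work}
We have shown that the quantization--depth trade-off is equivalent to Gaussian scalar quantization, and have derived its growth rate for three classes of activations.

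Like the original problem, our results concern feedforward networks at initialization. The link between the depth scale and the success of end-to-end training remains empirical, and Theorem~\ref{thm:tv} does not constrain a learner that inspects or updates the hidden weights. That theorem also uses normalization, treats the number of inputs as fixed, and is informative only for $n\gg N^2$. Narrower networks and quantized residual streams are natural next cases.

\appendix
\section{Theory}
\subsection{Known results}
Besides the inequalities of Hoeffding and Pinsker, we use the following standard facts.
\begin{enumerate}[label=(K\arabic*)]
\item \emph{Mehler's formula.} Let $f$ have coefficients $(a_k)\in\ell^2$ in the orthonormal Hermite basis. If $X,Y$ are standard Gaussians with correlation $c$, then $\E f(X)f(Y)=\sum_ka_k^2c^k$. Here $a_0=\E f(Z)$ and $a_1=\E Zf(Z)$.
\item \emph{Optimal quantizers} \citep[Sections 4--6]{graf}. The set attaining $D_N$ is unique, has $N$ points, and is symmetric. Moreover $Q_N(Z)=\E[Z\mid Q_N(Z)]$, $D_N\le D_2=1-2/\pi$, and $N^2D_N\to\sqrt3\pi/2$.
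\item \emph{Poisson summation.} For $s>0$, $\;s\sum_{j\in\mathbb Z}\varphi(x+js)=1+2\sum_{k\ge1}e^{-2\pi^2k^2/s^2}\cos(2\pi kx/s)$.
\item \emph{Price's formula} \citep{price}. For $X,Y$ as in (K1) and $|c|<1$, the second derivative of $\E(x+X)_+(x+Y)_+$ in $c$ is the density of $(X,Y)$ at $(-x,-x)$.
\item \emph{Divergences.} For densities $p,p'$ we have $\int(\sqrt p-\sqrt{p'})^2\le\KL(p\|p')$. Also $\KL(\cN(0,\Sigma)\|\cN(0,\Sigma'))=\frac12\sum_i(\lambda_i-1-\log\lambda_i)$, where $\lambda_i$ are the eigenvalues of $\Sigma'^{-1/2}\Sigma\Sigma'^{-1/2}$.
\end{enumerate}
By (K2), $\E ZQ_N(Z)=\E Q_N(Z)^2=\chi_N\ge2/\pi$. Jensen's inequality gives $\E Q_N(Z)^8\le105$, so $Q_N$ satisfies (H2) with $A=640$. The bounds $D\le-\log(1-D)\le D/(1-D)$ give
\begin{equation}\label{eq:xiD}
2/\pi\le\xi_ND_N\le1.
\end{equation}

\subsection{Proofs of Lemma~\ref{lem:key} and Theorem~\ref{thm:main}}\label{app:main}
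\begin{proof}[Proof of Lemma~\ref{lem:key}]
Let $a_k(U)$ be the Hermite coefficients of $\sigma_U$. Let $V,V'$ be standard Gaussians with correlation $w\in[0,1]$, independent of $U$. Then $\sqrt c\,U+\sqrt{1-c}\,V$ and $\sqrt c\,U+\sqrt{1-c}\,V'$ have correlation $c+(1-c)w$. Applying (K1) conditionally on $U$ gives
\[
K\big(c+(1-c)w\big)=\sum_{k\ge0}\E[a_k(U)^2]\,w^k .
\]
We evaluate at $w=0$ and $w=1$, and differentiate at $w=0$, to get
\begin{equation}\label{eq:cond}
K(1)-K(c)=\E_U\Var_V(\sigma_U(V)),\qquad (1-c)K'(c)=\E_U\big(\E_V[V\sigma_U(V)]\big)^2 .
\end{equation}
By \eqref{eq:M}, $e(c)=(1-c)K'(c)/(K(1)-K(c))$. The conditional variance is positive because $\sigma$ is nonconstant. Finally, linear regression of $V$ on $\sigma_U(V)$ gives
\[
\mathcal D_U=1-\frac{(\E_V[V\sigma_U(V)])^2}{\Var_V(\sigma_U(V))}.
\]
Combining these identities proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
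(i) Consider one layer with $N$ levels. The function $\alpha\sigma_U+\alpha'$ has at most $N$ values, so $\mathcal D_U\ge D_N$ for every $U$. By Lemma~\ref{lem:key}, $e(c)\le\chi_N$ on $[0,1)$.

By (K1), $M$ is a nonconstant power series with nonnegative coefficients that sum to one. Hence $|M(c)|\le M(|c|)<1$ and $|M'(c)|\le M'(|c|)$ for $|c|<1$. Since $y'(c)=1/(1-|c|)$,
\[
|(y\circ M)'(c)|\le\frac{M'(|c|)}{1-M(|c|)}=e(|c|)\,y'(c)\le\chi_N\,y'(c).
\]
Integrating and composing gives the inequality. The layer $(Q_N,0)$ has $M(0)=0$ and $M'(0)=\chi_N^2/\chi_N=\chi_N$. Taking $c'=0$ and $c\to0$ shows that the constant is optimal.

(ii) The map $y$ is a bijection onto $\R$, so the metric is complete. Banach's theorem gives a unique fixed point $c^*$. It lies in $[0,1)$, because this set is closed and invariant. Thus $M'(c^*)=e(c^*)\le\chi_N$. The asymptotic formula follows from (K2).

Suppose that equality holds, and apply Lemma~\ref{lem:key} at $c=c^*$. Then $\mathcal D_U=D_N$ for almost every $U$. By uniqueness in (K2), $\sigma_U$ is an affine image of $Q_N$ for these $U$. Therefore $\sigma$ is a step function, and its finite nonempty set of jumps is symmetric about $\sqrt{c^*}\,U$. Such a set has only one center of symmetry, so $c^*=0$.

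Now $0=M(0)=\beta+(1-\beta)(\E\sigma(Z))^2/K(1)$. This forces $\beta=0$ and $\E\sigma(Z)=0$, so $\sigma$ is a multiple of $Q_N$. The converse was shown in (i).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:unif}}\label{app:unif}
Let $S_{s,a}$ be the $N$-term progression with spacing $s>0$ and center $a$, and put $\cE(s,a):=D(S_{s,a})$. Let $\omega(s):=2\sum_{k\ge1}e^{-2\pi^2k^2/s^2}$. Comparison with a geometric series gives
\begin{equation}\label{eq:omega}
\omega(s)\le2.05\,e^{-2\pi^2/s^2}<0.04\qquad\text{for }s^2\le5 .
\end{equation}

\emph{Step 1: rounding and clipping.} Extend $S_{s,a}$ to an infinite progression, and let $E\in[-s/2,s/2]$ be the error of rounding $Z$ to it. By (K3), the density of $E$ is at most $(1+\omega(s))/s=\sum_j\varphi(js)$, which decreases in $s$. A variable with density at most $p$ has second moment at least $1/(12p^2)$. Therefore
\begin{equation}\label{eq:low}
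\cE(s,a)\ge\E E^2\ge\frac{s_0^2}{12(1+\omega(s_0))^2}\qquad\text{whenever }s\ge s_0 .
\end{equation}
Now let $a=0$ and $R:=Ns/2$. The quantization error is $|E|$ if $|Z|\le R$, and it is $|Z|-R+s/2$ otherwise. Using $\varphi(R+x)\le\varphi(R)e^{-Rx}$, we obtain
\begin{equation}\label{eq:up}
\cE(s,0)\le(1+\omega(s))\frac{s^2}{12}+2\varphi(R)\Big(\frac2{R^3}+\frac s{R^2}+\frac{s^2}{4R}\Big).
\end{equation}

\emph{Step 2: coarse grids are not optimal.} If $s^2\ge10/N$, then \eqref{eq:omega} and \eqref{eq:low} with $s_0^2=10/N$ give $\cE(s,a)>0.77/N$.

In contrast, $D_N^{\rm u}<0.75/N$. For $N=2$ this holds because $D_2^{\rm u}=1-2/\pi$. For $N\ge3$, take $s^2=5/N$. Then $sR=5/2$, $N=4R^2/5$ and $R\ge\sqrt{15}/2$, so \eqref{eq:up} gives
\[
N\cE(s,0)\le1.04\cdot\tfrac5{12}+9.7\,\varphi(R)/R<0.434+0.307<0.75 .
\]

\emph{Step 3: fine grids should be centered.} Let $s^2\le10/N$ and $t_j:=s(j-N/2)$. The distributional second derivative of $\dist(\cdot,S_{s,0})^2$ is $2-2s\sum_{j=1}^{N-1}\delta_{t_j}$. Hence
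\[
\tfrac12\partial_a^2\cE(s,a)=1-s\sum_{j=1}^{N-1}\varphi(a+t_j)\ \ge\ s\,\varphi(Ns/2)-\omega(s).
\]
For the inequality, complete the sum to all $j\in\mathbb Z$ and apply (K3). At least one of the added points $a+t_j$, with $j\le0$ or $j\ge N$, has absolute value at most $Ns/2$.

Put $x:=s^{-2}\ge N/10$, so that $N^2s^2/8\le12.5x$. By \eqref{eq:omega} and $e^{7x}\ge1+7x\ge2\sqrt{7x}$,
\[
\frac{s\,\varphi(Ns/2)}{\omega(s)}\ge\frac{e^{(2\pi^2-12.5)x}}{2.05\sqrt{2\pi x}}\ge\frac{2\sqrt7}{2.05\sqrt{2\pi}}>1 .
\]
So the even function $\cE(s,\cdot)$ is strictly convex, and its only minimizer is $a=0$. The function $\cE(\cdot,0)$ is continuous and tends to $1$ as $s\to0$. Together with Step 2, this shows that $D_N^{\rm u}$ is attained, and only by centered progressions.

\emph{Step 4: the depth scale.} If the values of $\sigma$ lie in an $N$-term progression, so do those of $\alpha\sigma_U+\alpha'$. Thus $\mathcal D_U\ge D_N^{\rm u}$, and Lemma~\ref{lem:key} gives $M'(c^*)\le1-D_N^{\rm u}$.

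In the case of equality, almost every $\sigma_U$ is an affine image of rounding to an optimal progression. By Step 3 its jumps are symmetric about $0$. As in the proof of Theorem~\ref{thm:main}, it follows that $c^*=0$, $\beta=0$ and $\E\sigma(Z)=0$, so $\sigma$ has the stated form. Conversely, a layer of this form has $c^*=0$ and $\mathcal D_U=D_N^{\rm u}$.

\emph{Step 5: asymptotics.} It remains to show $D_N^{\rm u}\sim\frac43N^{-2}\log N$. For centered grids this is due to \citet{hui}, and it follows quickly from Step 1. For the upper bound, take $R=2\sqrt{\log N}$ in \eqref{eq:up}.

For the lower bound, fix $\eta\in(0,1)$. A centered grid with $R\le(2-\eta)\sqrt{\log N}$ has error at least $\P(Z>R+1)\ge N^{-(2-\eta)^2/2+o(1)}$. It is therefore not optimal for large $N$. For the other centered grids, apply \eqref{eq:low} with $s_0=2(2-\eta)\sqrt{\log N}/N$, and let $\eta\to0$. \qed

\subsection{Proof of Proposition~\ref{prop:relu}}\label{app:relu}
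Put $a:=\sqrt c/s$ and $t:=\sqrt{1-c}/s$. Every pair $a\ge0$, $t>0$ arises from some $(s,c)$. Define
\[
v(b):=\Var\psi(b+tV),\qquad R(b):=v(b)-\big(\E[V\psi(b+tV)]\big)^2 .
\]
Thus $R(b)$ is the squared $L^2$ distance from $\psi(b+tV)$ to the affine functions of $V$. By \eqref{eq:cond},
\[
1-e(c)=\E R(aU)/\E v(aU).
\]

\emph{Step 1: the cost of rounding.} The jumps of $\psi(b+t\,\cdot)$ cut $[-1,1]$ into at most $2t+2$ intervals. An interval of length $l$ contributes at least $\varphi(1)l^3/12$ to $\mathcal D_U$. By convexity and Lemma~\ref{lem:key},
\begin{equation}\label{eq:r1}
1-e(c)\ge\frac{\varphi(1)}{6(1+t)^2}.
\end{equation}

\emph{Step 2: the cost of the kink.} Let $t\ge1$ and $h:=\min\{t,N\}$. The difference $|\psi(b+tV)-\psi(b)|$ is at most $h(1+|V|)$, and it vanishes if $t|V|<\dist(b,[0,N-1])$. By Cauchy--Schwarz,
\begin{equation}\label{eq:tail}
R(b)\le v(b)\le Ch^2\exp\big(-\dist(b,[0,N-1])^2/(4t^2)\big).
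\end{equation}
Let $p:=\P(|aU|\le t)$. Any interval of length $2t$ contains $aU$ with probability at most $p$. Summing \eqref{eq:tail} over such intervals gives $\E v(aU)\le Ch^2\min\{1,p(1+N/t)\}$.

For $|b|\le t$, the function $f:=\psi(b+t\,\cdot)$ vanishes on $[-2,-1]$ and is at least $h/2$ on $[2,3]$. All norms on the affine functions are equivalent. So for every affine $l$,
\[
h/2\le\|f-l\|_{L^2[2,3]}+C\|l\|_{L^2[-2,-1]}\le C\big(\E(f(V)-l(V))^2\big)^{1/2}.
\]
Hence $\E R(aU)\ge ph^2/C$, and
\begin{equation}\label{eq:r2}
1-e(c)\ge C^{-1}\max\big\{p,\ (1+N/t)^{-1}\big\}.
\end{equation}

\emph{Step 3: the limit.} Consider any sequence of parameters with $1-e(c)=O(N^{-2/3})$. By \eqref{eq:r1} and \eqref{eq:r2}, we have $t\asymp N^{1/3}$ and $N/a=O(1)$. Along a subsequence, therefore,
\begin{equation}\label{eq:regime}
tN^{-1/3}\to\theta\in(0,\infty),\qquad N/a\to\lambda\in[0,\infty).
\end{equation}
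We now evaluate $a\,\E R(aU)=\int R(b)\varphi(b/a)\,db$, and the corresponding integral for $v$, assuming only \eqref{eq:regime}. Split the line into three regions, using $T:=t\log N=o(N)$.
\begin{itemize}
\item Outside $[-T,N-1+T]$, both integrals are $o(1)$ by \eqref{eq:tail}.
\item On $[T,N-1-T]$, the variable $\psi(b+tV)$ equals $b+tV+\zeta(b+tV)$ up to $o(1)$ in $L^2$, where $\zeta(u):=\lfloor u+\frac12\rfloor-u$. Expand $\zeta$ and $\zeta^2$ in Fourier series and use $t\to\infty$. Uniformly in $b$, the mean of $\zeta(b+tV)$ and its covariance with $V$ tend to $0$, and its second moment tends to $1/12$. So $R(b)=1/12+o(1)$ and $v(b)=t^2(1+o(1))$.
\item On $[-T,T]$, the variable $\psi(b+tV)$ equals $t(b/t+V)_+$ up to $O(1)$ in $L^2$. So $R(b)=t^2R_0(b/t)+O(t)$, where $R_0(x)\le1$ is the squared distance from $(x+V)_+$ to the affine functions. The same holds around $N-1$, because $\psi(N-1-u)=N-1-\psi(u)$ almost everywhere. The integral of $v$ over these two intervals is $O(t^2T)=o(t^2N)$.
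\end{itemize}
To integrate $R_0$, let $k_x(w):=\E(x+X)_+(x+Y)_+$, where $X,Y$ have correlation $w$. By (K1),
\[
R_0(x)=k_x(1)-k_x(0)-k_x'(0)=\int_0^1(1-w)k_x''(w)\,dw .
\]
By (K4), $\int k_x''(w)\,dx$ is the density of $X-Y$ at $0$, which is $(4\pi(1-w))^{-1/2}$. Hence $\int R_0=1/(3\sqrt\pi)$.

With $I:=\int_0^1\varphi(\lambda x)\,dx$, we conclude that
\[
\frac aN\,\E R(aU)\to\frac I{12}+\frac{\theta^3(\varphi(0)+\varphi(\lambda))}{3\sqrt\pi},\qquad \frac a{Nt^2}\,\E v(aU)\to I .
\]
Therefore
\begin{equation}\label{eq:relulimit}
N^{2/3}(1-e(c))\to\frac1{12\theta^2}+\frac{\theta\mu(\lambda)}{3\sqrt\pi}\ \ge\ \Big(\frac{\mu(\lambda)^2}{16\pi}\Big)^{1/3},
\end{equation}
with equality when $\theta^3=\sqrt\pi/(2\mu(\lambda))$. Applying this at $c=c^*$ proves the upper bound on the depth scale.

\emph{Step 4: attainment.} We have $\mu(3/2)<2=\mu(0)$ and $\mu(\lambda)\to\infty$ as $\lambda\to\infty$. So $\mu_*$ is attained at some $\lambda>0$. Take $a=N/\lambda$ and $t=\theta N^{1/3}$ with the optimal $\theta$. By \eqref{eq:relulimit}, it suffices to find $\beta\in[0,1)$ for which the corresponding $c$ is a fixed point.

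Such a $\beta$ exists if $K(c)\le cK(1)$. By \eqref{eq:cond}, this condition reads
\[
\E v(aU)/t^2\ge K(1)/(a^2+t^2).
\]
The left side tends to $\lambda I=\Phi(\lambda)-\frac12$. The right side tends to
\[
\E\min\{Z_+,\lambda\}^2=\Phi(\lambda)-\tfrac12-\lambda\big(\varphi(\lambda)-\lambda(1-\Phi(\lambda))\big),
\]
which is strictly smaller because $\lambda(1-\Phi(\lambda))<\varphi(\lambda)$. So the condition holds for large $N$. \qed

\subsection{Proof of Theorem~\ref{thm:calib}}\label{app:calib}
We first fix notation for this subsection and the next. Put $r:=(1-\bar c)/2$ and $c_1:=\bar c+r=1-r$. Let $g$ equal $y$ on $[-c_1,c_1]$, and extend it to $\R$ along its tangent lines. Then $1\le g'\le1/r$ and $g'$ is Lipschitz.

Each $M_\ell$ is increasing and convex on $[0,1]$, with $M_\ell(1)=1$. So (H1) and Theorem~\ref{thm:main} give
\begin{align}
|M_\ell(c)|&\le\max\{\bar c,|c|\} &&\text{for }|c|\le1,\label{eq:inv}\\
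|g(M_\ell(c))-g(M_\ell(c'))|&\le\chi_N|g(c)-g(c')| &&\text{for }|c|,|c'|\le c_1.\label{eq:con}
\end{align}

\emph{Step 1: one layer, uniformly over quantizers.} Condition on the first $\ell-1$ layers and fix $i,j$, possibly equal. The $n$ coordinate pairs of $(z_i^{(\ell)},z_j^{(\ell)})$ are i.i.d.\ Gaussian.

Consider the $(n+1)^2$ upper quadrants whose corner coordinates lie in $\{\Phi^{-1}(k/n):0\le k\le n\}$. Any product of two upper half-lines lies between two of these whose probabilities differ by at most $2/n$. Apply Hoeffding's inequality, and take a union bound over these quadrants and over $\ell,i,j$. With probability at least $1-\delta$, the empirical and true probabilities of all products of upper half-lines differ by at most $Cv\varepsilon$.

A nondecreasing $\sigma$ with $|\sigma|\le1$ satisfies $\sigma(x)=-1+\int_{-1}^1\mathbf 1\{\sigma(x)>u\}\,du$, and each set $\{\sigma>u\}$ is an upper half-line. On the event above, it follows that
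\[
\Big|\tfrac1n\langle\sigma(z_i^{(\ell)}),\sigma(z_j^{(\ell)})\rangle-K(\Sigma_{ij}^{(\ell-1)})\Big|\le Cv\varepsilon
\]
for all such $\sigma$ simultaneously, and in particular for $\sigma_\ell$. Since $K(1)\ge v$ and $\varepsilon$ is small, normalizing gives $|\Sigma_{ij}^{(\ell)}-M_\ell(\Sigma_{ij}^{(\ell-1)})|\le C_0\varepsilon$ for an absolute constant $C_0$.

\emph{Step 2: propagation.} For $i\ne j$ let $d_\ell:=|g(\Sigma_{ij}^{(\ell)})-g(M_{1:\ell}(\langle x_i,x_j\rangle))|$, with $d_0=0$. If the constant in the theorem is large enough, then $d_*:=C_0\varepsilon/(rD_N)\le r$.

Suppose $d_{\ell-1}\le d_*$. The mean-field trajectory stays in $[-\bar c,\bar c]$ by \eqref{eq:inv}, so $|\Sigma_{ij}^{(\ell-1)}|\le c_1$. Then \eqref{eq:con} gives $d_\ell\le\chi_Nd_*+C_0\varepsilon/r=d_*$. By induction $d_\ell\le d_*$ for all $\ell\le L$, and $g'\ge1$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:tv}}\label{app:tv}
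In this subsection $C$ depends only on $m,\bar c,A$. The proof has two phases. Contraction first brings the two correlation matrices within distance $O((nD_N)^{-1/2})$. The remaining gap is then closed gradually by a change of measure.

For symmetric matrices with unit diagonal, put
\[
\rho(\Sigma,\Sigma')^2:=\sum_{i\ne j}\big(g(\Sigma_{ij})-g(\Sigma'_{ij})\big)^2\ \ge\ \|\Sigma-\Sigma'\|_F^2 .
\]
Call such a matrix \emph{regular} if its eigenvalues are at least $r$ and its off-diagonal entries lie in $[-c_1,c_1]$. For regular matrices the $\lambda_i$ in (K5) are at least $r/m$. Since $\lambda-1-\log\lambda\le(\lambda-1)^2/\lambda$, we get
\begin{equation}\label{eq:kl}
\KL\big(\cN(0,\Sigma)\|\cN(0,\Sigma')\big)\le C\rho(\Sigma,\Sigma')^2 .
\end{equation}

\begin{lemma}[One layer]\label{lem:one}
Let $\mathbf Z$ have $n$ i.i.d.\ $\cN(0,\Sigma)$ rows, where $\Sigma$ is a correlation matrix. Let $\Sigma^+$ be the correlation matrix that one of the layers, with map $M$, computes from $\mathbf Z$.
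\begin{enumerate}[label=(\roman*)]
\item Let $f:\R\to\R$ have a Lipschitz derivative. Then $|\E f(\Sigma^+_{ij})-f(M(\Sigma_{ij}))|\le C_f/n$, where $C_f$ depends only on $A$ and on bounds for $|f'(0)|$ and the Lipschitz constant of $f'$.
\item Let $\Sigma,\tilde\Sigma$ be regular. Draw the rows of $(\mathbf Z,\tilde{\mathbf Z})$ i.i.d.\ from a maximal coupling of $\cN(0,\Sigma)$ and $\cN(0,\tilde\Sigma)$. Then
$\E\rho(\Sigma^+,\tilde\Sigma^+)^2\le(\rho(\Sigma,\tilde\Sigma)+C/n)^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Rescale $\sigma$ so that $K(1)=1$, and fix $i\ne j$. For a row $z$ let $w(z):=(\sigma(z_i)^2,\sigma(z_j)^2,\sigma(z_i)\sigma(z_j))$. Write the average of $w$ over the rows as $a+\zeta$, where $a:=(1,1,K(\Sigma_{ij}))$ and $\E\zeta=0$. By (H2), $\E\|\zeta\|^4\le C/n^2$.

Fix a smooth compactly supported $F$ on $\R^3$ that equals $s_3/\sqrt{s_1s_2}$ on $[\frac12,\frac32]^2\times[-\frac32,\frac32]$. Put $G:=f(\beta+(1-\beta)F)$. Then $\nabla G$ is bounded and Lipschitz, and $G(a)=f(M(\Sigma_{ij}))$. The difference $f(\Sigma_{ij}^+)-G(a+\zeta)$ is bounded. It vanishes unless $\|\zeta\|>1/2$, an event of probability at most $C/n^2$. A Taylor expansion of $G$ at $a$ now proves (i).

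For (ii), take $f=g$ and let $\delta:=\rho(\Sigma,\tilde\Sigma)\le C$. Let $p,\tilde p$ be the two Gaussian densities. On the event that a coupled pair of rows differs, the two rows have sub-densities $(p-\tilde p)_+$ and $(\tilde p-p)_+$. By Cauchy--Schwarz, (H2), (K5) and \eqref{eq:kl},
\[
\E\|\zeta-\tilde\zeta\|^2\le\frac2n\int\|w\|^2|p-\tilde p|
\le\frac2n\Big(\int\|w\|^4(\sqrt p+\sqrt{\tilde p})^2\Big)^{1/2}\Big(\int(\sqrt p-\sqrt{\tilde p})^2\Big)^{1/2}\le\frac{C\delta}n .
\]
Also $\|a-\tilde a\|\le C\delta$, because $|K'|\le\sup_kkc_1^{k-1}$ on $[-c_1,c_1]$.

Write $g(\Sigma^+_{ij})-g(\tilde\Sigma^+_{ij})=G(a)-G(\tilde a)+Y$. By (i), $|\E Y|\le C/n$. Outside an event of probability $C/n^2$,
\[
|Y|\le|G(\tilde a+\zeta)-G(\tilde a+\tilde\zeta)|+|G(a+\zeta)-G(a)-G(\tilde a+\zeta)+G(\tilde a)|\le C\|\zeta-\tilde\zeta\|+C\delta\|\zeta\| .
\]
So $\E Y^2\le C\delta/n+C/n^2$. By \eqref{eq:con}, the squares $(G(a)-G(\tilde a))^2$ sum over $i\ne j$ to at most $\delta^2$. Expanding the square gives $\E\rho(\Sigma^+,\tilde\Sigma^+)^2\le\delta^2+C\delta/n+C/n^2$, which proves (ii).
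\end{proof}

\begin{lemma}[Tracking]\label{lem:track}
Fix $i\ne j$. Let $c_\ell:=\Sigma^{(\ell)}_{ij}$, let $\nu_\ell:=M_{1:\ell}(\langle x_i,x_j\rangle)$, and let $\tau$ be the first $\ell$ with $|c_\ell|>\bar c+r$. For all $L\ge0$,
\[
\P(\tau\le L)\le\frac{CL}n,\qquad \E\big[(g(c_L)-g(\nu_L))^2\,\mathbf 1\{\tau>L\}\big]\le\frac C{nD_N}.
\]
\end{lemma}
\begin{proof}
Let $f(c):=(|c|-\bar c)_+^2$. By Lemma~\ref{lem:one}(i) and \eqref{eq:inv}, the process $f(c_\ell)-C\ell/n$ is a supermartingale started at $0$. Stopping it at $\min\{\tau,L\}$ gives $r^2\,\P(\tau\le L)\le CL/n$.

Let $E_L$ be the expectation in the second claim. Apply Lemma~\ref{lem:one}(i) to $(g-g(\nu_{\ell+1}))^2$, conditionally on the first $\ell$ layers, and use \eqref{eq:con} on $\{\tau>\ell\}$. This gives $E_{\ell+1}\le\chi_N^2E_\ell+C/n$. Since $E_0=0$ and $1-\chi_N^2\ge D_N$, the claim follows.
\end{proof}

Let $\Gamma_\ell$ have unit diagonal and all other entries equal to $M_{1:\ell}(0)\in[0,\bar c]$. Its eigenvalues are at least $2r$. Hence every symmetric matrix with unit diagonal within $\rho$-distance $r$ of $\Gamma_\ell$ is regular.

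\begin{lemma}[Merging]\label{lem:merge}
Let $L\ge0$ and $T\ge1$ be integers. Let $P,P'$ be the laws of $\mathbf Z^{(L+T)}$ given $\Sigma^{(L)}=\Sigma_0$ and given $\Sigma^{(L)}=\Sigma_0'$. With $\Psi_0:=\rho(\Sigma_0,\Gamma_L)^2+\rho(\Sigma_0,\Sigma_0')^2$,
\[
\TV(P,P')\le C\big(\sqrt{n\Psi_0/T}+\sqrt{T/n}\big).
\]
\end{lemma}
\begin{proof}
We may assume $T\le n$ and $\Psi_0\le r^2/2$, since otherwise the bound is trivial.

\emph{The coupling.} We construct $(\Sigma_t,\Sigma'_t)$ recursively. Put $\Psi_t:=\rho(\Sigma_t,\Gamma_{L+t})^2+\rho(\Sigma_t,\Sigma_t')^2$, and let $\tau$ be the first $t$ with $\Psi_t>r^2/2$. For $t<\min\{\tau,T\}$, define $\tilde\Sigma_t$ entrywise by
\[
g(\tilde\Sigma_t)=g(\Sigma'_t)+\frac{g(\Sigma_t)-g(\Sigma'_t)}{T-t}.
\]
The matrices $\Sigma_t$ and $\Sigma'_t$ are within $\rho$-distance $\sqrt{2\Psi_t}\le r$ of $\Gamma_{L+t}$. By convexity so is $\tilde\Sigma_t$, and all three are regular. Draw $(\mathbf Z_{t+1},\tilde{\mathbf Z}_{t+1})$ as in Lemma~\ref{lem:one}(ii), with covariances $\Sigma_t$ and $\tilde\Sigma_t$. For $t\ge\tau$, put $\tilde\Sigma_t:=\Sigma'_t$ and draw the two matrices independently. In both cases, layer $L+t+1$ computes $\Sigma_{t+1}$ from $\mathbf Z_{t+1}$ and $\Sigma'_{t+1}$ from $\tilde{\mathbf Z}_{t+1}$.

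The matrix $\mathbf Z_T$ has law $P$. On $\{\tau\ge T\}$ we have $\tilde\Sigma_{T-1}=\Sigma_{T-1}$, and so $\tilde{\mathbf Z}_T=\mathbf Z_T$. By both parts of Lemma~\ref{lem:one} and \eqref{eq:con}, the process $\Psi_t-Ct/n$ stopped at $\tau$ is a supermartingale. If $\tilde P$ is the law of $\tilde{\mathbf Z}_T$, it follows that
\begin{equation}\label{eq:m1}
\TV(P,\tilde P)\le\P(\tau<T)\le C(\Psi_0+T/n).
\end{equation}

\emph{The cost of the shift.} Let $d_t^2:=\E[\rho(\Sigma_t,\Sigma'_t)^2\mathbf 1\{\tau>t\}]$. Lemma~\ref{lem:one}(ii) and Minkowski's inequality give
\[
d_{t+1}\le\Big(1-\frac1{T-t}\Big)d_t+\frac Cn .
\]
Dividing by $T-t-1$ and iterating, we find that for $t<T$,
\[
\frac{d_t}{T-t}\le\frac{d_0}T+\frac Cn\sum_{j=T-t}^{T}\frac1j .
\]
Given $\tilde{\mathbf Z}_1,\dots,\tilde{\mathbf Z}_t$, the law of $\tilde{\mathbf Z}_{t+1}$ is a mixture of the laws $\cN(0,\tilde\Sigma_t)^{\otimes n}$. The network started at $\Sigma'_0$ would use $\cN(0,\Sigma'_t)^{\otimes n}$ instead. By data processing, the chain rule, convexity of $\KL$, and \eqref{eq:kl},
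\begin{equation}\label{eq:m2}
\KL(\tilde P\|P')\le Cn\sum_{t=0}^{T-1}\frac{d_t^2}{(T-t)^2}\le C\Big(\frac{nd_0^2}T+\frac Tn\Big).
\end{equation}
The last step uses $\sum_{k=1}^T(\sum_{j=k}^T1/j)^2=\sum_{i,j\le T}1/\max\{i,j\}\le2T$. Since $d_0^2\le\Psi_0\le1$ and $T\le n$, the lemma follows from \eqref{eq:m1}, \eqref{eq:m2} and Pinsker's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tv}]
By the definition of $L^*$, we have $\chi_N^{2L^*}=1/(nD_N)$.

(i) Run the two networks independently up to depth $L_0:=\lceil L^*\rceil$. Let $\mathcal A$ be the event that all their off-diagonal correlations up to this depth lie in $[-c_1,c_1]$. By Lemma~\ref{lem:track} and \eqref{eq:xiD},
\[
\P(\mathcal A^c)\le CL_0/n\le C(nD_N)^{-1/2}.
\]
By \eqref{eq:con}, mean-field trajectories started in $[-\bar c,\bar c]$ are within $C\chi_N^{L_0}$ of each other at depth $L_0$, in the coordinate $g$. Together with Lemma~\ref{lem:track}, this shows that the two matrices at depth $L_0$ satisfy $\E[\Psi_0\mathbf 1_{\mathcal A}]\le C/(nD_N)$.

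Let $t':=\min\{t,\sqrt{nD_N}\}$. We may assume $t'\ge2$, since otherwise the claim is trivial. Put $T:=\lfloor t'\xi_N\rfloor-1$. As $\xi_N>2$, we have $t'\xi_N/2\le T\le t'\xi_N$, and also $L_0+T\le L$.

In both networks, the depth-$L$ features are obtained from $\mathbf Z^{(L_0+T)}$ by the same Markov kernel. By Lemma~\ref{lem:merge}, Jensen's inequality and \eqref{eq:xiD},
\[
\Delta_L\le\P(\mathcal A^c)+\frac C{\sqrt{D_NT}}+C\sqrt{\frac Tn}\le C\big(t^{-1/2}+(nD_N)^{-1/4}\big).
\]

(ii) Since $Q_N$ is odd, the series of $M$ has only odd powers. So $M'\ge M'(0)=\chi_N$ on $(-1,1)$. Choose $i,j$ attaining $\gamma$. The two mean-field values of this entry at depth $L$ differ by at least
\[
\chi_N^L\gamma\ge\gamma e^{t}(nD_N)^{-1/2}.
\]
The statistic $\Sigma^{(L)}_{ij}$ is a function of the features. Consider the test that selects the tuple whose mean-field value is nearer to it. By Lemma~\ref{lem:track}, $g'\ge1$ and Markov's inequality, this test errs with probability at most $CL/n+C\gamma^{-2}e^{-2t}$ under either tuple. Since $L/n\le C(nD_N)^{-1/2}$, the claim follows.
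\end{proof}

\subsection{Curvature and stability of the variance}\label{app:curv}
We prove the claims of Remark~\ref{rem:curv}. Let $S=\{y_1<\dots<y_N\}$ have gaps $h_j:=y_{j+1}-y_j$ and midpoints $t_j:=(y_j+y_{j+1})/2$, and let $\sigma$ round to $S$. Put
\[
J(s):=\E[Z\sigma(Z/s)]=\sum_jh_j\varphi(st_j),\qquad B(s):=\E\sigma(Z/s)^2 .
\]
Then $D(sS)=1-2sJ(s)+s^2B(s)$. Direct differentiation gives $B'(s)=-2\sum_jh_jt_j^2\varphi(st_j)$ and $J'(s)=sB'(s)/2$. It follows that $\kappa=2B(1)+B'(1)$.

The variance recursion is $q\mapsto B(q^{-1/2})/B(1)$, and $B(1)=K(1)$. Its slope at $q=1$ is therefore
\[
-\frac{B'(1)}{2B(1)}=1-\frac{\kappa}{2K(1)}\ \ge\ 0 .
\]
It remains to show $\kappa>0$ for $\sigma=Q_N$. Let $I_j$ be the cell of $y_j$. The centroid condition in (K2) and an integration by parts give
\[
\int_{I_j}(z-y_j)^2\varphi(z)\,dz=\int_{I_j}(z-y_j)z\varphi(z)\,dz=\P(Z\in I_j)-\tfrac12h_{j-1}\varphi(t_{j-1})-\tfrac12h_j\varphi(t_j),
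\]
where the terms with index $0$ or $N$ are omitted. Since $t_j^2\le(y_j^2+y_{j+1}^2)/2$,
\[
\frac\kappa2=\sum_jy_j^2\,\P(Z\in I_j)-\sum_jh_jt_j^2\varphi(t_j)\ge\sum_jy_j^2\int_{I_j}(z-y_j)^2\varphi(z)\,dz>0 .
\]
So the slope lies in $[0,1)$, and the fixed point $q=1$ is stable. \qed

\end{document}
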